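# Likelihood Ratio Testing for Interval-Censored Data When the Hazard Can Vanish

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk sometimes stops for a period shorter than the gap between two clinic visits. Likelihood theory for the interval-censored Cox model excludes such pauses by requiring a strictly increasing cumulative hazard. We show that they can invalidate the likelihood ratio test for the regression coefficients, even when visits are independent of the covariates. We derive the limit of the statistic for every bounded hazard whose pauses are shorter than the minimal gap, for both the spline sieve and the nonparametric maximum likelihood estimator. The limit is $\chi^2$ when the true coefficient is zero. Otherwise, a single pause can give it a heavier tail than every $\chi^2$ distribution. Arbitrarily near every regular model with a nonzero coefficient, there is a model under which the asymptotic type I error is arbitrarily close to one. Subtracting one fixed linear term from the fitted cumulative hazard restores the $\chi^2$ limit.

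## 1 Introduction

In many clinical and epidemiological studies, an event is detected only at a follow-up visit, so its time is interval-censored. The risk of the event need not be present at all times. Transmission of an infection may cease for a season, or an exposure may be interrupted. We call a period of zero hazard a *pause*. A pause shorter than the gap between visits contains no observed interval and is easily overlooked.

Inference under the Cox proportional hazards (PH) model for such data rests on the full likelihood. Nonparametric maximum likelihood estimation (NPMLE) was studied by Huang and Wellner (1997) and Zeng et al. (2016), and spline sieves by Zhang et al. (2010) and Wang et al. (2016). Murphy and van der Vaart (1997) developed the semiparametric likelihood ratio test (LRT). Wu and Halabi (2026) established its $\chi^2$ limit for monotone I-splines with two visits that are independent of the covariates. The asymptotic theory in this literature takes the cumulative hazard to be smooth and strictly increasing.

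In this paper, we ask whether that requirement is only technical. One might think so, since the hazard is a nuisance parameter and the visits carry no information about the covariates. With one visit, the least favorable direction is a function of the cumulative hazard, so it is flat wherever the cumulative hazard is flat. With two visits this is no longer true. We find the resulting limit of the LRT, show that its type I error can approach one, and give a simple repair. The limit theorem needs no derivatives of the hazard.

Nonstandard limits caused by finitely many nuisance parameters on a boundary are classical (Self and Liang, 1987; Andrews, 2001). Ma et al. (2019) allow for active constraints in a penalized version of the spline model, and Lee (2024) discusses score-type tests under shape restrictions. Here the constraints form an infinite-dimensional cone, and the classical limit is a difference of two infinite quantities. To handle it we use the operation of taking concave majorants on flat pieces, known from the Grenander estimator (Carolan and Dykstra, 1999; Jankowski, 2014; Beare and Fang, 2017). We couple it with the integral equation for two visits (Geskus and Groeneboom, 1996; Huang and Wellner, 1997). The repair adapts the idea of enlarging the parameter space (Feng and McCulloch, 1992).

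Section 2 defines the statistics and Section 3 gives their limit. Section 4 studies the type I error, and Section 5 discusses the scope of the results. Assumptions and proofs are in the Supplementary Material.

## 2 Likelihood Ratio Statistics and Their Computing

Let $\Pr(T>t\mid Z)=\exp\{-\Lambda_0(t)e^{\beta_0^\top Z}\}$ with $Z\in\mathbb R^K$. The visit times $(U,V)$ are independent of $(T,Z)$ and have density $f$ on
$$\mathcal T=\{(u,v):\tau_0\le u,\ u+\eta\le v\le\tau_1\}.$$
We observe $n$ independent copies of $(U,V,Z,\delta_1,\delta_2,\delta_3)$, where the $\delta$'s indicate $T\le U$, $U<T\le V$ and $T>V$. With $S(t)=\exp\{-\Lambda(t)e^{\beta^\top Z}\}$, one observation has log likelihood
$$l(\beta,\Lambda)=\delta_1\log\{1-S(U)\}+\delta_2\log\{S(U)-S(V)\}+\delta_3\log S(V).$$

Let $I_0\equiv1$, and let $I_1,\dots,I_p$ be the I-splines of a fixed order on $[\tau_0,\tau_1]$. For a large constant $M$, the sieve is
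$$\mathcal S_n=\Big\{\sum_{j=0}^p\alpha_jI_j:\ \alpha_j\ge0,\ \ 1/M\le\alpha_0,\ \ \sum_{j=0}^p\alpha_j\le M\Big\}.$$
The knots may depend on the data, and their largest spacing must be $O_P(n^{-1/3})$. This covers the $n^{1/3}$ quantile knots of Wu and Halabi (2026), without their bound on the derivative. It also covers the NPMLE with values in $[1/M,M]$, obtained from splines of order one with a knot at every visit time.

Write $pl(\beta)=\max_{\Lambda\in\mathcal S_n}n\mathbb P_nl(\beta,\Lambda)$, and let $\hat\beta_n$ maximize $pl$ over a compact set $\mathcal B$. For a linear subspace $\mathcal N\subset\mathbb R^K$, the statistic for the hypothesis $\beta\in\beta_0+\mathcal N$ is
$$lr_{\mathcal N}=2\Big\{pl(\hat\beta_n)-\max_{\beta\in\mathcal B\cap(\beta_0+\mathcal N)}pl(\beta)\Big\}.$$
The global statistic $lr$ has $\mathcal N=\{0\}$, and the local test of $\beta_1$ has $\mathcal N=\{b:b_1=0\}$.

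Wu and Halabi compute the fit by writing the spline coefficients as exponentials. This moves the boundary to infinity but leaves the supremum of the likelihood unchanged. To remove the boundary, we propose to maximize instead over
$$\Lambda(t)=A(t)-\kappa(t-\tau_0),\qquad A\in\mathcal S_n,\qquad \Lambda(u)\le\Lambda(v)\text{ on }\mathcal T,\tag{1}$$
for a small fixed $\kappa>0$. The fitted hazard may then be slightly negative, but all three outcomes keep nonnegative probabilities. The last constraint in (1) is inactive with probability tending to one. Denote the resulting statistic by $lr^\kappa_{\mathcal N}$.

## 3 Asymptotic Distribution of the Likelihood Ratio Statistic

A *pause* is a maximal nondegenerate subinterval of $[\tau_0,\tau_1]$ on which $\Lambda_0$ is constant. There may be infinitely many pauses, each shorter than $\eta$.

Let $l_\beta$ and $l_\Lambda[g]$ be the scores for $\beta$ and for the path $\Lambda+sg$, evaluated at the truth unless stated otherwise. Put $W=e^{\beta_0^\top Z}$ and
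$$\omega(x,y)=\frac{W^2e^{-Wx}}{e^{W(y-x)}-1}.$$
The two visits are successive Bernoulli trials. Writing $x=\Lambda_0(U)$ and $y=\Lambda_0(V)$, this gives
$$E(b^\top l_\beta+l_\Lambda[g])^2=E\big[\omega(0,x)\{g(U)+b^\top Zx\}^2+\omega(x,y)\{g(V)-g(U)+b^\top Z(y-x)\}^2\big].\tag{2}$$

Define $\langle g,h\rangle=E(l_\Lambda[g]\,l_\Lambda[h])$. The least favorable direction $h_*$ solves $\langle h_*,g\rangle=E(l_\beta\,l_\Lambda[g])$ for all $g\in L^2$. The efficient score is $\tilde l=l_\beta-l_\Lambda[h_*]$, and its covariance is $\Sigma$.

Let $\mathcal G$ be the cone of functions in $L^2[\tau_0,\tau_1]$ that are nondecreasing on each pause. Let $\mathbb C$ be the space of continuous functions on $[\tau_0,\tau_1]$ that vanish at $\tau_1$, and write $1_t=1_{[t,\tau_1]}$. For $X\in\mathbb C$ of the form $X(t)=\langle q,1_t\rangle$ with $q\in L^2$, set
$$D(X,b)=\tfrac12\operatorname{dist}^2(q,\mathcal G)-\tfrac12\operatorname{dist}^2(q-b^\top h_*,\mathcal G),\tag{3}$$
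where distances are taken in $\langle\cdot,\cdot\rangle$. The Gaussian process below is too rough to have this form, so the first assertion of the theorem is needed to define the limit.

**Theorem 1.** *Assume C1–C4. The function $D$ has a unique continuous extension to $\mathbb C\times\mathbb R^K$, and this extension is concave in $b$. Let $X$ be the centered Gaussian process with covariance $\langle1_s,1_t\rangle$, let $\xi\sim N(0,\Sigma)$ be independent of $X$, and put*
$$Q(b)=b^\top\xi-\tfrac12b^\top\Sigma b+D(X,b).$$
*Then $\sqrt n(\hat\beta_n-\beta_0)\to_d\arg\max Q$ and*
$$lr_{\mathcal N}\to_d L_{\mathcal N}=2\Big\{\max_{b\in\mathbb R^K}Q(b)-\max_{b\in\mathcal N}Q(b)\Big\}.$$

**Corollary 1.** *Assume C1–C4.*

1. *If $h_*$ is constant on each pause, then $L_{\mathcal N}\sim\chi^2_{K-\dim\mathcal N}$. This holds if there is no pause, and it holds for any pauses if $\beta_0=0$.*
2. *If $\beta_{01}=0$ and $Z_1$ is independent of the other covariates, then the local statistic for $\beta_1=0$ has a $\chi^2_1$ limit.*

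The usual proof of a $\chi^2$ limit perturbs the fitted cumulative hazard along $\pm h_*$. Wu and Halabi justify this step by showing that the fitted hazard stays away from zero. On a pause the perturbation may be infeasible. Our proof instead finds the limit of the Lagrange multipliers of the monotonicity constraints, and $D$ is their contribution.

## 4 Type I Error Studies

By Corollary 1, a simulation of the type I error at $\beta_0=0$ cannot reveal any asymptotic effect of a pause. Tests of nonzero values, and hence likelihood ratio confidence regions, behave differently. Write $L$ for the limit of the global statistic and $c_\alpha$ for the upper $\alpha$ quantile of $\chi^2_K$.

**Theorem 2.** *Assume C1–C4 and that there is at least one pause. Suppose that, for some $b_0\in\mathbb R^K$, the derivative of $b_0^\top h_*$ has a positive lower bound almost everywhere on the union of the pauses. Then, for every integer $d\ge1$,*
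$$\Pr(L>x)/\Pr(\chi^2_d>x)\to\infty\qquad(x\to\infty).$$
*In particular, $\alpha^{-1}\liminf_n\Pr(lr>c_\alpha)\to\infty$ as $\alpha\to0$.*

Thus no increase in the degrees of freedom makes the test valid at all levels. The next theorem shows that the hypothesis of Theorem 2 can hold, and that the error at a fixed level can be as large as possible.

**Theorem 3.** *Take any model satisfying C1–C3 with $\beta_0\ne0$ and no pause, and assume C4. Let $\alpha,\epsilon\in(0,1)$. One can change $\Lambda_0$ and $f$ by less than $\epsilon$ in supremum norm, keeping $\beta_0$, the law of $Z$ and C1–C3, so as to obtain either of the following:*

1. *a model with exactly one pause, to which Theorem 2 applies;*
2. *a model with finitely many pauses, under which $\liminf_n\Pr(lr>c_\alpha)\ge1-\epsilon$.*

*If the original hazard and $f$ are infinitely differentiable, so are the new ones.*

Adding $n^{-2}$ to the hazard changes the law of the sample by $o(1)$ in total variation. The failure therefore also occurs along sequences of smooth, strictly positive hazards.

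**Theorem 4.** *Assume C1–C4 and $0<\kappa(\tau_1-\tau_0)<\min\{1/M,\ M-\Lambda_0(\tau_1)\}$. Then $lr^\kappa_{\mathcal N}\to_d\chi^2_{K-\dim\mathcal N}$ for every $\mathcal N$, whatever $\beta_0$ and the pauses.*

## 5 Concluding Remarks

Positivity of the hazard is a substantive condition for the interval-censored LRT, while smoothness of the hazard is not needed. The modification (1) removes the positivity condition without locating the pauses or estimating $h_*$.

The models in Theorem 3 are constructed adversarially. The effect that drives them is of third order in the cumulative hazard between visits, as (S11) shows, so the distortion at the 5% level may be small in ordinary designs. We have not assessed it, or the choice of $\kappa$, by simulation. Pauses of length at least $\eta$ are not covered, because the probability of an event between the two visits is then not bounded away from zero. We also do not claim that every nonconstant $h_*$ makes the test anticonservative.

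## Supplementary Material

### Technical assumptions

- **C1.** $\Lambda_0$ is Lipschitz on $[\tau_0,\tau_1]$, with $1/M<\Lambda_0(\tau_0)$ and $\Lambda_0(\tau_1)<M$. Every pause is shorter than $\eta$.
- **C2.** $\tau_0>0$ and $\tau_1-\tau_0>2\eta>0$. The density $f$ is Lipschitz and positive on the closed triangle $\mathcal T$, and $(U,V)$ is independent of $(T,Z)$.
- **C3.** $Z$ is bounded with nonsingular covariance, and $\beta_0$ is interior to $\mathcal B$.
- **C4.** The spline order $o\ge1$ is fixed and the interior knots are simple. The largest knot spacing satisfies $\rho_n=O_P(n^{-1/3})$.

Below, $C$ and $c$ are generic positive constants, and $\|\cdot\|$ is the supremum norm on $[\tau_0,\tau_1]$. Theorems 1 and 4 are proved together, with $\kappa=0$ for Theorem 1. We write $A=\Lambda+\kappa(t-\tau_0)$ and $A_0=\Lambda_0+\kappa(t-\tau_0)$. In the proofs, pauses and $\mathcal G$ refer to $A_0$, so there are no pauses when $\kappa>0$.

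We use the following spline facts (de Boor, 2001). For $j\ge1$, $I_j$ is a distribution function supported on an interval $S_j$ of length at most $o\rho_n$. Its mean is the average of its $o$ knots, so
$$\int_{S_j}I_j\,dt\ge|S_j|/o,\qquad\int_{S_j}(1-I_j)\,dt\ge|S_j|/o.\tag{S1}$$
Taking the values of $A_0$ at the knot averages as B-spline coefficients gives $A_n\in\mathcal S_n$ with $\|A_n-A_0\|\le C\rho_n$.

### The information operator

By C1, $\Lambda_0(v)-\Lambda_0(u)\ge c$ on $\mathcal T$, so the three outcome probabilities are bounded below. By C2, the sum $f_U+f_V$ of the marginal densities is bounded above and below. Hence (2) gives $\langle g,g\rangle\asymp\|g\|_2^2$, and C3 shows that $\Sigma$ is positive definite.

Let $w=E\omega$. Put $k(u,v)=k(v,u)=w(\Lambda_0(u),\Lambda_0(v))f(u,v)$ on $\mathcal T$, and $k(u,v)=0$ for $|u-v|<\eta$. Define
$$Bg(t)=\int k(t,s)g(s)\,ds,\qquad\sigma(t)=w(0,\Lambda_0(t))f_U(t)+B1(t).$$
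Then $\langle g,h\rangle=\int(\sigma g-Bg)h\,dt$, and $\sigma$ is Lipschitz and bounded below. The operator $B$ maps $L^2$ boundedly into $L^\infty$, and maps $L^\infty$ into the Lipschitz functions. For bounded $\phi$, the equation $\sigma g-Bg=\phi$ therefore has a unique solution, and
$$g=(\phi+Bg)/\sigma,\qquad\|g\|\le C\|\phi\|.\tag{S2}$$
By (2), each component of $h_*$ solves such an equation with Lipschitz $\phi$. Thus $h_*$ is Lipschitz.

Let $d\iota=\sigma\,dt$. The words *concave*, *convex* and *linear*, applied to functions of $t$, refer to the scale $\iota([\tau_0,t])$. For bounded $F$ define
$$\mathcal KF(t)=a_t(\tau_0)F(\tau_0)+\int F\,da_t,\qquad a_t(s)=\frac1{\sigma(s)}\int_t^{\tau_1}k(r,s)\,dr.$$
Integration by parts shows that
$$F(t)=\int_t^{\tau_1}g\,d\iota\quad\Longrightarrow\quad\langle g,1_t\rangle=F(t)-\mathcal KF(t).\tag{S3}$$
The functions $k(r,\cdot)/\sigma$ have uniformly bounded supremum and total variation. Hence
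$$|\mathcal KF(s)-\mathcal KF(t)|\le C\|F\|\,|s-t|,\qquad\mathcal KF(\tau_1)=0.\tag{S4}$$

For bounded $x$, let $\mathcal Cx$ equal the least concave majorant of $x$ on each pause, and equal $x$ elsewhere. The map $\mathcal C$ is positively homogeneous, is 1-Lipschitz in $\|\cdot\|$, and maps $\mathbb C$ into itself. Put $\Phi x=x-\mathcal K\mathcal Cx$. Lemma 1 below shows that $\Phi$ is a homeomorphism of $\mathbb C$. We define
$$\mathcal RX=\Phi^{-1}X-\mathcal C\Phi^{-1}X.$$

### Asymptotic consistency of the sieve MLE

Let $\Theta$ contain all $\theta=(\beta,\Lambda)$ such that $\beta\in\mathcal B$, $A$ is nondecreasing with values in $[1/M,M]$, and $\Lambda(u)\le\Lambda(v)$ on $\mathcal T$. This class does not depend on the knots. Set $d^2(\theta)=|\beta-\beta_0|^2+\|\Lambda-\Lambda_0\|_2^2$.

Write $p_\theta=e^{l(\theta)}$ and $m_\theta=\log\{(p_\theta+p_{\theta_0})/(2p_{\theta_0})\}$. Then $l(\theta)-l(\theta_0)\le2m_\theta$, and $m_\theta$ is a bounded Lipschitz function of $(\beta,A(U),A(V))$. Pinsker's inequality and the independence of $Z$ and $(U,V)$ give
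$$Pm_\theta\le-c\sum_{Y\in\{U,V\}}E\big\{(\beta-\beta_0)^\top Z+\log(\Lambda/\Lambda_0)(Y)\big\}^2\le-c\,d^2(\theta).$$

Bounded monotone functions have $L^2$ bracketing entropy at most $C/\epsilon$. The bracketing maximal inequality then gives
$$E\sup_{d(\theta)\le\epsilon}|\mathbb G_nm_\theta|\le C\epsilon^{1/2}(1+\epsilon^{-3/2}n^{-1/2}),$$
where $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. By peeling, $d(\theta)=O_P(n^{-1/3})$ uniformly over the $\theta$ satisfying $\mathbb P_n\{l(\theta)-l(\theta_0)\}\ge-O_P(n^{-2/3})$. These three steps are Theorem 2.7.5, Lemma 3.4.2 and Theorem 3.2.5 of van der Vaart and Wellner (1996).

On a supremum-norm neighborhood of $\theta_0$, $l(\theta)$ is itself bounded and Lipschitz, and $P\{l(\theta)-l(\theta_0)\}\ge-Cd^2(\theta)$. The same maximal inequality shows that the pair consisting of $\beta$ and $A_n-\kappa(t-\tau_0)$ meets the preceding requirement whenever $|\beta-\beta_0|\le C_0n^{-1/3}$.

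It follows that the full and the restricted estimators of $\beta$ are within $O_P(n^{-1/3})$ of $\beta_0$. Also, for every fixed $C_0$, any maximizer $\hat\Lambda$ at a value $\beta$ with $|\beta-\beta_0|\le C_0n^{-1/3}$ satisfies $\|\hat\Lambda-\Lambda_0\|_2=O_P(n^{-1/3})$. **All stochastic bounds below are uniform over these pairs** $\theta=(\beta,\hat\Lambda)$. Write
$$b=\sqrt n(\beta-\beta_0),\qquad\hat g=\sqrt n(\hat\Lambda-\Lambda_0)=\sqrt n(\hat A-A_0).$$

Since $\hat A$ is monotone and $A_0$ is Lipschitz, a deviation $\hat A(t)-A_0(t)=-y<0$ persists at half its size over a distance $cy$ to the left of $t$. A positive deviation persists to the right. Consequently, for some $y_n=O_P(n^{5/18})$,
$$\hat g\ge-y_n\ \text{ on }[\tau_0+\eta,\tau_1],\qquad\hat g\le y_n\ \text{ on }[\tau_0,\tau_1-\eta].\tag{S5}$$
In particular, $\hat\Lambda(v)-\hat\Lambda(u)\ge c$ on $\mathcal T$ with probability tending to one.

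On the convex part of $\Theta$ where this last bound holds, the scores are smooth functions of $(\beta,\Lambda(U),\Lambda(V))$ with bounded derivatives. The scores in the directions $1_t$, and $\tilde l(\theta)=l_\beta(\theta)-l_\Lambda(\theta)[h_*]$, therefore form Donsker classes that are $L^2(P)$-continuous in $\theta$. Taylor expansion of their expectations has remainder $O(d^2(\theta))=o_P(n^{-1/2})$.

Put $X_n(t)=\mathbb G_nl_\Lambda[1_t]$, $\xi_n=\mathbb G_n\tilde l$ and $\Gamma(t)=\langle h_*,1_t\rangle$. We obtain, uniformly in $t$,
$$R(t):=\sqrt n\,\mathbb P_nl_\Lambda(\theta)[1_t]=X_n(t)-b^\top\Gamma(t)-\langle\hat g,1_t\rangle+o_P(1).\tag{S6}$$
Likewise $\sqrt n\,\mathbb P_n\tilde l(\theta)=\xi_n-\Sigma b+o_P(1)$. Since $h_*=h_*(\tau_0)+\int1_t\,dh_*(t)$, this reads
$$\sqrt n\,\mathbb P_nl_\beta(\theta)=\xi_n-\Sigma b+h_*(\tau_0)R(\tau_0)+\int R\,dh_*+o_P(1).\tag{S7}$$
Finally, $(\xi_n,X_n)$ converges weakly to $(\xi,X)$. The limits are independent because $\tilde l$ is orthogonal to every nuisance score. The process $X$ has continuous paths because $E\{X(s)-X(t)\}^2\le C|s-t|$.

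### Proof of Theorems 1 and 4 and Corollary 1

*The extension of $D$.* Define the continuous function
$$G(X,b)=\int\mathcal R(X-b^\top\Gamma)\,dh_*.$$
Let $\Pi$ be the projection onto $\mathcal G$. If $X(t)=\langle q,1_t\rangle$, Lemma 1 gives
$$G(X,b)=\langle q-b^\top h_*-\Pi(q-b^\top h_*),\,h_*\rangle,$$
which is the gradient of (3) in $b$. Such $X$ are dense in $\mathbb C$. Hence $D(X,b)=\int_0^1b^\top G(X,sb)\,ds$ is the unique continuous extension. Concavity in $b$ passes to the limit, and it implies
$$b^\top G(X,b)\le b^\top G(X,0)\le C|b|\,\|X\|.\tag{S8}$$

*The multiplier process.* Let $F(t)=\int_t^{\tau_1}\hat g\,d\iota$ and $x=R+F$. Let $\bar X_n\in\mathbb C$ be the polygonal interpolant of $X_n$ at $n$ equally spaced points, so that $\|\bar X_n-X_n\|=o_P(1)$. By (S3) and (S6), $x$ is uniformly within $o_P(1)$ of
$$\bar x=\bar X_n-b^\top\Gamma+\mathcal KF\in\mathbb C.$$
Lemma 2, together with (S4) and the asymptotic equicontinuity of $X_n$, gives
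$$\|F-\mathcal C\bar x\|=o_P(1)\,(1+|b|+\|F\|).$$

Now $\Phi\bar x=\bar X_n-b^\top\Gamma+\mathcal K(F-\mathcal C\bar x)$, and $\|\mathcal C\bar x\|\le\|\bar x\|\le C\|\Phi\bar x\|$ by Lemma 1. Hence $\|F\|=O_P(1+|b|)$, and
$$\Phi\bar x=\bar X_n-b^\top\Gamma+o_P(1+|b|).$$
With probability arbitrarily close to one, the functions $(\bar X_n-b^\top\Gamma)/(1+|b|)$ lie in a fixed compact subset of $\mathbb C$ for all $b$. Since $\mathcal R$ is continuous and positively homogeneous,
$$R=\mathcal R(\bar X_n-b^\top\Gamma)+o_P(1+|b|).$$
Every function in the range of $\mathcal R$ vanishes at $\tau_0$. So (S7) becomes
$$\sqrt n\,\mathbb P_nl_\beta(\theta)=\xi_n-\Sigma b+G(\bar X_n,b)+o_P(1+|b|).\tag{S9}$$

*The profile likelihood.* At the full or the restricted maximizer, the left side of (S9) is orthogonal to $b$. Multiplying by $b$ and using (S8) shows that $b=O_P(1)$ for both maximizers.

The score $l_\beta$ is bounded, so $pl$ is Lipschitz. Along any line, its derivative equals that of $n\mathbb P_nl(\cdot,\hat\Lambda)$ wherever it exists. Integrating (S9) gives, uniformly on compact sets of $b$,
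$$pl(\beta_0+b/\sqrt n)-pl(\beta_0)=b^\top\xi_n-\tfrac12b^\top\Sigma b+D(\bar X_n,b)+o_P(1).$$
The main term is strongly concave in $b$, and by (S8) its maximizers over $\mathbb R^K$ and over $\mathcal N$ are $O_P(1)$. Theorem 1 follows by continuous mapping.

If $\kappa>0$, then $\mathcal G=L^2$ and $D=0$. This proves Theorem 4.

*The corollary.* If $h_*$ is constant on each pause, translation by $b^\top h_*$ preserves $\mathcal G$, so again $D=0$. Observe that $l_\beta=Z\,l_\Lambda[\Lambda_0]$. If $\beta_0=0$, then $Z$ is independent of the remaining data, and $h_*=\Lambda_0\,EZ$. This proves part 1.

In part 2, $Z_1$ is independent of the remaining data, so $h_{*1}=\Lambda_0\,EZ_1$ and $\tilde l_1=(Z_1-EZ_1)\,l_\Lambda[\Lambda_0]$. Thus $\Sigma$ is block diagonal and $D$ does not depend on $b_1$. The limit is $\xi_1^2/\Sigma_{11}$. $\square$

### Proof of Theorem 2

For $\psi$ of bounded variation, put $X[\psi]=\psi(\tau_0)X(\tau_0)+\int X\,d\psi$. For the Gaussian process, this has variance $\langle\psi,\psi\rangle$. Call $\psi$ *polar* if $\langle\psi,g\rangle\le0$ for all $g\in\mathcal G$. We claim that
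$$\psi\text{ polar and }\psi-b^\top h_*\in\mathcal G\quad\Longrightarrow\quad D(X,b)\ge X[\psi]-\tfrac12\langle\psi,\psi\rangle.\tag{S10}$$
By continuity it suffices to take $X(t)=\langle q,1_t\rangle$. Then $\Pi q+\psi-b^\top h_*\in\mathcal G$, so
$$\operatorname{dist}^2(q-b^\top h_*,\mathcal G)\le\operatorname{dist}^2(q,\mathcal G)-2\langle q-\Pi q,\psi\rangle+\langle\psi,\psi\rangle.$$
Since $\langle\Pi q,\psi\rangle\le0$, the claim follows.

Suppose $\varphi$ is Lipschitz and nonincreasing on a pause, vanishes outside it, and has $\int\varphi\,d\iota=0$. Let $\psi$ solve $\sigma\psi-B\psi=\sigma\varphi$. Then $\langle\psi,g\rangle=\int\varphi g\,d\iota\le0$ for $g\in\mathcal G$ by Chebyshev's integral inequality, so $\psi$ is polar. By (S2), $\psi-\varphi$ is Lipschitz.

On one pause choose $d$ linearly independent such functions, for example centered versions of $-t,\dots,-t^d$. Let $\psi_1,\dots,\psi_d$ be the corresponding solutions. By the hypothesis on $b_0$, there is an $\epsilon>0$ such that (S10) applies to $b=-sb_0$ and $\psi=\sum_jt_j\psi_j$ whenever $s>0$ and $0\le t_j\le\epsilon s$.

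These parameters form a cone with nonempty interior in $\mathbb R^{d+1}$. The Gaussian linear form $b^\top\xi+X[\psi]$ has the positive definite variance $b^\top\Sigma b+\langle\psi,\psi\rangle$. After a linear change of coordinates,
$$L\ge\sup_{z\in\mathcal O}(2z^\top Y-|z|^2),$$
where $Y$ is standard normal in $\mathbb R^{d+1}$ and $\mathcal O$ is a cone with nonempty interior. The direction and the length of $Y$ are independent, so
$$\Pr(L>x)\ge\Pr(Y\in\mathcal O)\Pr(\chi^2_{d+1}>x).$$
This proves the first assertion. The second follows from $\liminf_n\Pr(lr>x)\ge\Pr(L>x)$. $\square$

### Proof of Theorem 3

*Step 1: an obstruction when $\beta_0\neq0$.* Put $\zeta=\beta_0^\top Z=\log W$, which is nondegenerate, and
$$m(x,y)=(y-x)\,E\{\zeta\,\omega(x,y)\}/w(x,y).$$
With $s=(x+y)/2$ and $\Delta=y-x$, we have
$$\Delta\,\omega(x,y)=We^{-sW}\frac{W\Delta/2}{\sinh(W\Delta/2)}.$$
So $m$ extends to a real analytic function on $\mathbb R^2$ that vanishes on the diagonal.

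Let $E_s$ denote expectation with weights proportional to $We^{-sW}$. Write $\bar\zeta(s)=E_s\zeta$ and $\bar W=E_sW$. Then $\bar\zeta''(s)=E_s\{(\zeta-\bar\zeta)(W-\bar W)^2\}$, and expansion in $\Delta$ gives
$$m(x,y)-\int_x^y\bar\zeta=-\frac{\Delta^3}{24}\{\operatorname{Cov}_s(\zeta,W^2)+\bar\zeta''(s)\}+O(\Delta^5).\tag{S11}$$
Let a prime denote a further weighting by $W$. The expression in braces equals
$$2E_s\{(\zeta-\bar\zeta)W(W-\bar W)\}=2\bar W\{\operatorname{Cov}'(\zeta,W)+(E'\zeta-\bar\zeta)(E'W-\bar W)\}>0.$$

Suppose $m$ were a sum of a function of $x$ and a function of $y$ on some open rectangle. By analyticity, $\partial_x\partial_ym$ would vanish everywhere. Then $m(x,y)=\int_x^y\bar\zeta$, which contradicts (S11).

*Step 2: the least favorable direction at late times.* A time $v>\tau_1-\eta$ can only be a second visit. For such $v$, $\pi_v(du)=k(v,u)\,du/\sigma(v)$ is a probability measure on $[\tau_0,v-\eta]$. By (2), $\gamma=\beta_0^\top h_*$ satisfies
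$$\gamma(v)=\int P_v\,d\pi_v,\qquad P_v(u)=\gamma(u)+m(\Lambda_0(u),\Lambda_0(v)).\tag{S12}$$
Since $\Lambda_0$ is strictly increasing, Step 1 shows that $P_{v_0}$ is nonconstant on $[\tau_0,v_0-\eta]$ for some $v_0\in(\tau_1-\eta,\tau_1)$. Choose an infinitely differentiable $\nu$ with $|\nu|\le1$ and $\operatorname{Cov}_{\pi_{v_0}}(P_{v_0},\nu)>0$.

*Step 3: the perturbed model.* For small $\vartheta>0$ and large $N$, replace $f$ by the density proportional to
$$f(u,v)\{1+\vartheta\,\nu(u)\sin Nv\}.$$
Let $J_1,\dots,J_r$ be the intervals $\{v:|Nv-2\pi i|\le1\}$, for integer $i$, that lie in $[v_0,v_0+\vartheta]$. Then $r\ge c\vartheta N$.

Multiply the hazard by an infinitely differentiable function with values in $[0,1]$ that vanishes exactly on these intervals and equals one outside $(v_0-\vartheta,v_0+2\vartheta)$. The new model satisfies C1–C3, and its pauses are $J_1,\dots,J_r$. From here on all symbols refer to the new model. Constants do not depend on $\vartheta$ or $N$, provided $\vartheta$ is small and $N\ge N_0(\vartheta)$.

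Both $f$ and $\Lambda_0$ have changed by $O(\vartheta)$ in supremum norm. The bound in (S2) uses only upper and lower bounds on the kernels, so it holds uniformly, and $h_*$ has also changed by $O(\vartheta)$. For $v$ in a pause, $P_v$ and $\pi_v$ are therefore within $O(\vartheta)$ of the original $P_{v_0}$ and $\pi_{v_0}$, in supremum norm and total variation respectively.

Within a pause $\Lambda_0(v)$ is constant, so $P_v$ does not depend on $v$. For any bounded function $P$ of $u$, and almost every $v$ in a pause,
$$\frac d{dv}\int P\,d\pi_v=\vartheta N\cos(Nv)\operatorname{Cov}_{\pi_v}\Big(P,\frac{\nu}{1+\vartheta\nu\sin Nv}\Big)+O(\|P\|).\tag{S13}$$
The remainder comes from the original density and from the limit of integration $v-\eta$. As $\cos Nv\ge1/2$ on the pauses, (S12) and (S13) give $\gamma'\ge c\vartheta N$ there. The same argument applies if only $J_1$ is made a pause, which proves part 1.

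*Step 4: many pauses.* Let $\varphi_j(v)=-N(v-\bar v_j)1_{J_j}(v)$, where $\bar v_j$ is the $\iota$-mean of $J_j$. Let $\psi_j$ be the corresponding polar function from the proof of Theorem 2. For $E\subset\{1,\dots,r\}$, put $\varphi_E=\sum_{j\in E}\varphi_j$ and $\psi_E=\sum_{j\in E}\psi_j$.

Since $\|\varphi_E\|\le2$, (S2) gives $\|\psi_E\|\le C$. On the pauses, $\psi_E(v)=\varphi_E(v)+\int\psi_E\,d\pi_v$, so $\psi_E'\ge-CN$ by (S13). Thus (S10) applies to every $\psi_E$ with the same vector $b=-(C'/\vartheta)\beta_0$, for a sufficiently large constant $C'$. It gives
$$L/2\ge b^\top\xi-\tfrac12b^\top\Sigma b+Y-C,\qquad Y=\max_EX[\psi_E]=\sum_{j=1}^rX[\psi_j]^+.$$

Because $|J_j|<\eta$, we have $\langle\varphi_j,\varphi_j\rangle=\int\varphi_j^2\,d\iota=\langle\psi_j,\varphi_j\rangle$. By the Cauchy–Schwarz inequality,
$$\operatorname{Var}X[\psi_j]\ge\int\varphi_j^2\,d\iota\ge c/N.$$
Hence $EY\ge c\vartheta\sqrt N$. The variance of a maximum of jointly Gaussian variables is at most their largest variance, so $\operatorname{Var}Y\le C$. The matrices $\Sigma$ are uniformly bounded.

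For fixed $\vartheta$, it follows that $L\to\infty$ in probability as $N\to\infty$. Fix $N$ with $\Pr(L>c_\alpha)\ge1-\epsilon$, and apply Theorem 1 to that model. $\square$

### Lemma 1 and its proof

**Lemma 1.** *The map $\Phi$ is a positively homogeneous homeomorphism of $\mathbb C$, and $\|x\|\le C\|\Phi x\|$. If $X(t)=\langle q,1_t\rangle$ with $q\in L^2$, then $\mathcal RX(t)=\langle q-\Pi q,1_t\rangle$.*

*Proof.* We use two facts from isotonic regression (Robertson et al., 1988). The $L^2$ projection onto nondecreasing functions is the slope of the greatest convex minorant of the primitive. The slope of a convex minorant is a max–min of difference quotients.

*Injectivity.* Suppose $\Phi x_1=\Phi x_2$, and set $F_i=\mathcal Cx_i$ and $R_i=x_i-F_i$. By (S4), $x_1-x_2=\mathcal K(F_1-F_2)$ is Lipschitz. The max–min formula shows that $F_1-F_2$ is Lipschitz on each pause, with a common constant. Outside the interiors of the pauses it equals $x_1-x_2$. Hence $F_1(t)-F_2(t)=\int_t^{\tau_1}g\,d\iota$ for a bounded $g$.

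By (S3), $R_1(t)-R_2(t)=-\langle g,1_t\rangle$, so
$$\langle g,g\rangle=\int g\,d(R_1-R_2).$$
Only the pauses contribute to this integral, since $R_1=R_2=0$ elsewhere.

On a pause, $g=g_1-g_2$, where $g_i=-dF_i/d\iota$ is nondecreasing. Moreover $R_i\le0$ and $R_i\,dg_i=0$. Integration by parts over a compact subinterval gives a boundary term plus $\int R_1\,dg_2+\int R_2\,dg_1\le0$. The boundary term tends to zero as the subinterval grows, because $g$ is bounded and each $R_i$ vanishes at the ends of the pause. Thus $\langle g,g\rangle\le0$. So $F_1=F_2$, and $x_1=x_2$.

*Properness.* By (S4), $\mathcal K\mathcal C$ maps bounded sets to relatively compact sets. Suppose $\|x_n\|=1$ and $\Phi x_n\to0$. A subsequence then converges to a nonzero $x$ with $\Phi x=0$, contradicting injectivity. By homogeneity, $\|x\|\le C\|\Phi x\|$.

Consequently, if $\Phi x_n$ converges, then $x_n$ is bounded and has a convergent subsequence. So $\Phi$ has closed range and a continuous inverse on that range.

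*Surjectivity.* Let $X(t)=\langle q,1_t\rangle$ and $g=\Pi q$. The variational inequality for $\Pi$ says that $g$ is also the $L^2(\iota)$ projection of $(\sigma q-Bq+Bg)/\sigma$ onto $\mathcal G$. That projection acts separately on each pause and is the identity elsewhere.

With $F(t)=\int_t^{\tau_1}g\,d\iota$ and $x=X+\mathcal KF$, this means that $F=\mathcal Cx$. Hence $\Phi x=X$, and $x(t)-F(t)=\langle q-g,1_t\rangle$ by (S3). These $X$ are dense in $\mathbb C$, so $\Phi$ is onto. $\square$

### Lemma 2 and its proof

The lemma is an approximate form, for splines, of the comparison behind Marshall's (1970) lemma. Write $\operatorname{osc}(x,\epsilon)=\sup_{|s-t|\le\epsilon}|x(s)-x(t)|$.

**Lemma 2.** *Let $R$ be as in (S6), $F(t)=\int_t^{\tau_1}\hat g\,d\iota$ and $x=R+F$. There is a deterministic sequence $\epsilon_n\to0$ such that, with probability tending to one,*
$$\|F-\mathcal Cx\|\le C\operatorname{osc}(x,\epsilon_n)+o_P(1).$$

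*Proof.* For $s<t$,
$$R(s)-R(t)=x(s)-x(t)-\int_s^t\hat g\,d\iota.\tag{S14}$$

Regard $I_0$ as the distribution function of a unit mass on $S_0=\{\tau_0\}$. Add $I_{p+1}$, the distribution function of a unit mass on $S_{p+1}=\{\tau_1\}$. Almost surely no visit equals $\tau_1$, so $R(\tau_1)=0$. On $[\tau_0,\tau_1)$, the sieve consists of the functions $1/M+\sum_{j=0}^{p+1}\alpha_jI_j$ with $\alpha_j\ge0$ and $\sum_j\alpha_j=M-1/M$.

The additional constraint in (1) is inactive by (S5). The first-order conditions on this simplex therefore give a number $\mu$ such that
$$r_j:=\int R\,dI_j\le\mu\ \text{ for all }j,\qquad r_j=\mu\ \text{ if }\hat\alpha_j>0.\tag{S15}$$
Let $\mathcal Z$ be the union of the $S_j$ with $1\le j\le p$ and $\hat\alpha_j>0$. The function $\hat A$ is constant on each interval that avoids $\mathcal Z$.

By $L^2$ consistency, we can choose $\epsilon_n\to0$ so slowly that the following hold with probability tending to one:

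- $\epsilon_n/\rho_n$ exceeds any fixed constant;
- every point in the support of $dA_0$ is within $\epsilon_n$ of $\mathcal Z$;
- $\hat A$ can equal $1/M$ only within $\epsilon_n$ of $\tau_0$, and can equal $M$ only within $\epsilon_n$ of $\tau_1$.

Put $\Omega=\operatorname{osc}(x,\epsilon_n)+\rho_ny_n+\sqrt n\rho_n^2$. The last two terms are $o_P(1)$.

*Step 1: $R\le\mu+C\Omega$ everywhere.* For $t$ in the right half of $[\tau_0,\tau_1]$, choose $j$ with $S_j\subset[t,t+C\rho_n]$. By (S5) and (S14), $R(t)\le r_j+C\Omega$. For $t$ in the left half, choose $S_j\subset[t-C\rho_n,t]$ and use the other bound in (S5).

*Step 2: $R\ge\mu-C\Omega$ on $\mathcal Z$.* Suppose $\hat\alpha_j>0$ and $S_j$ meets the right half. Choose $S_{j'}$ to the right of $S_j$ and within $C\rho_n$ of it. Average (S14) against $dI_j(s)\,dI_{j'}(t)$ and use $r_j\ge r_{j'}$. This gives
$$\int(\hat g+y_n)(I_j-I_{j'})\,d\iota\le C\Omega.$$
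The integrand is nonnegative, so $\int_{S_j}(\hat g+y_n)I_j\,dt\le C\Omega$.

On $S_j$, $\hat g$ is within $C\sqrt n\rho_n$ of a nondecreasing function. Chebyshev's integral inequality and (S1) therefore give $\int_{S_j}|\hat g|\,dt\le C\Omega$. By (S14), $R$ oscillates by at most $C\Omega$ on $S_j$, and its average there is $\mu$. In the left half, choose $S_{j'}$ to the left and argue with $y_n-\hat g$ and $1-I_j$.

*Step 3: the endpoints.* If $\hat\alpha_{p+1}>0$, then $R(\tau_1)=\mu$. Otherwise $\hat A=M$ beyond the last point $s$ of $\mathcal Z$. Then $\tau_1-s\le\epsilon_n$ and $\hat g>0$ on $(s,\tau_1)$. By (S14) and Step 2, $R(\tau_1)\ge\mu-C\Omega$. The symmetric argument gives $R(\tau_0)\ge\mu-C\Omega$.

Since $R(\tau_1)=r_{p+1}=0$, we conclude that $0\le\mu\le C\Omega$. Hence $R\le C\Omega$ everywhere, and $|R|\le C\Omega$ on $\mathcal Z'=\mathcal Z\cup\{\tau_0,\tau_1\}$.

*Step 4: outside the interiors of the pauses.* Let $t\notin\mathcal Z'$ lie in the support of $dA_0$. Let $(s_1,s_2)$ be the component of the complement of $\mathcal Z'$ that contains $t$. One of its endpoints is within $\epsilon_n$ of $t$.

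On this interval $\hat A$ is constant, so $\hat g$ is nonincreasing and $F$ is convex. Let $\bar x$ denote the linear interpolant of $x$ between $s_1$ and $s_2$. Since $|R(s_i)|\le C\Omega$,
$$R(t)\ge x(t)-\bar x(t)-C\Omega.$$
We have $|x(s_2)-x(s_1)|\le\{1+(s_2-s_1)/\epsilon_n\}\operatorname{osc}(x,\epsilon_n)$. The more distant endpoint has interpolation weight at most $\min\{1,C\epsilon_n/(s_2-s_1)\}$. Hence $|x(t)-\bar x(t)|\le C\Omega$.

Thus $|F-x|=|R|\le C\Omega$ at every point outside the interiors of the pauses, including their endpoints.

*Step 5: on a pause.* Here $A_0$ is constant, so $\hat g$ is nondecreasing and $F$ is concave. Since $F\ge x-C\Omega$, we get $F\ge\mathcal Cx-C\Omega$.

At the endpoints of the pause and at points of $\mathcal Z$, we have $F\le x+C\Omega\le\mathcal Cx+C\Omega$. Between these points $F$ is linear and $\mathcal Cx$ is concave, so the same upper bound holds throughout the pause. Together with Step 4, this gives $\|F-\mathcal Cx\|\le C\Omega$. $\square$
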